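# Robust Multi-Robot Temporal Logic Planning: Trading Rare Communication for Timing Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a team of robots, modeled as weighted transition systems, that must satisfy a Linear Temporal Logic (LTL) mission while keeping the time between instances of an optimizing proposition small. Robots may hold at vertices, for a set time or forever. Traveling and holding times are known only up to a relative deviation $\rho$. Suppose that, for some $\rho>0$, a controller with arbitrary memory and messages satisfies the mission at finite cost and has arbitrarily long message-free intervals in every execution. Suppose also that the LTL constraint is a safety formula, or that the controller meets its eventualities with uniformly bounded delay. We prove that there is then a prefix-suffix plan that uses no messages, has no greater cost, and is correct for some smaller deviation $\rho'>0$. This gives a planning procedure that is complete with respect to all such controllers. We also prove two limits, both for two robots and safety formulas. If the deviation and the finite cost are left free, the existence of a solution is undecidable. If the deviation is prescribed, prefix-suffix plans do not suffice and the solvable instances are not even recursively enumerable. The last result builds on a construction of Aanderaa and Lewis.

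## I. Introduction

Planners for temporal logic missions usually return a finite prefix followed by a cycle that is repeated forever. When traveling times are exact, this form loses nothing, even if one minimizes the longest time between repetitions of a task [1]. When they are not exact, the relative positions of the robots drift, and arbitrarily small errors can change what is reachable [2].

Ulusoy, Smith, Ding and Belta [3] addressed this difficulty for trace-closed formulas, which no reordering of the robots' events can violate. Their robots synchronize once per cycle to keep the cost bounded, and their algorithm aborts on other formulas. General formulas were treated in [4] and [5] by first fixing a prefix-suffix run and then attaching synchronization points to it. In [6], plans are made robust to a given bound on the lag between robots.

These methods fix the form of the solution in advance, so they do not tell us when a mission needs recurring synchronization. Trace-closedness is not the criterion, since robots with bounded errors cannot produce every reordering. It is also unclear whether the search can be confined to prefix-suffix plans. A team might do better by following aperiodic routes, adapting to what it learns, and communicating less and less often. A related problem, for timed automata with independently drifting clocks, is undecidable [7].

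The contribution of this paper is a characterization of the missions that robots with holds and sufficiently accurate timing can carry out periodically without communication. We call a controller *quiet* if each of its executions has arbitrarily long message-free intervals. This includes every controller whose message rate tends to zero. We call it *prompt* if it meets the eventualities of the formula with uniformly bounded delay, which is no restriction for safety formulas. For any number of robots, we show that a correct, quiet and prompt controller of finite cost can be replaced by a prefix-suffix plan with no messages and no greater cost. The price is a smaller, but still positive, tolerance to timing errors (Theorem III.6).

The proof has two ideas. First, there is a word such that, as long as the team keeps producing it, correctness depends only on what happens between successive occurrences. Second, robots with slightly different periods can force this word to recur without knowing their relative phases, as the marks of a vernier scale line up somewhere at every offset. The first idea is a form of the synchronizing word argument of symbolic dynamics [8]; see [9] for a related fact about minimal subshifts. The second resembles the use of coprime periods in wireless neighbor discovery [10].

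We then show that promptness, holds and the reduction of the deviation are all needed. The hardest of these claims uses the linear sampling construction of Aanderaa and Lewis [11], [12]. That construction is theirs, and our part is its transfer to robots that can hold and exchange messages. We also show that the existence of a finite-cost solution is undecidable, by an encoding in the spirit of [13].

Section II collects the background. Section III states the problem and the main theorem, which is proved in Section IV. Section V studies a family of missions at a prescribed deviation, and Section VI concludes.

## II. Preliminaries

A *factor* of a word is a finite block of consecutive letters. A bi-infinite word is *uniformly recurrent* if each of its factors occurs with bounded gaps. For every infinite word $x$ over a finite alphabet, there is a uniformly recurrent word whose factors are all factors of $x$ [14].

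**Definition II.1 (Transition System).** A weighted transition system is a tuple $\mathbf T=(Q,q^0,\delta,\Pi,\mathcal L,w)$. Here $Q$ is a finite set of vertices, $q^0$ is the initial vertex, and $\delta\subseteq Q\times Q$ is the set of transitions. The map $\mathcal L:Q\to2^\Pi$ labels vertices with propositions, and $w$ gives each transition a positive integer weight.

We use LTL and Büchi automata with their usual semantics. A formula is a *safety formula* if every violating word has a prefix all of whose extensions violate it. Such a formula has a Büchi automaton in which every state is accepting [15]. Every first-order property of infinite words, expressed with the order of positions and their labels, can be effectively translated to LTL [16].

**Definition II.2 (Monitor).** A monitor is a deterministic finite automaton with a partial transition function. It accepts an infinite word if its run on that word is defined forever. For a finite word $z$, $\operatorname{dom}(z)$ is the set of states from which all of $z$ can be read.

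**Definition II.3 (Tile Set).** A tile set is a finite nonempty set $\Gamma$ with relations $E_h,E_v\subseteq\Gamma^2$. A tiling is a map $f:\mathbb Z^2\to\Gamma$ such that $(f(k,l),f(k+1,l))\in E_h$ and $(f(k,l),f(k,l+1))\in E_v$ for all $k,l$.

By compactness, a tile set that tiles $\mathbb N^2$ also tiles the plane. The tile sets that tile the plane are not recursively enumerable [17]. It is undecidable whether a tile set has a tiling that is periodic in both directions [18].

## III. Problem Formulation and Approach

### A. Team Model

Robot $i\in\{1,\dots,m\}$ is modeled by a transition system $\mathbf T_i$, and we take the sets $Q_i$ to be disjoint. There is no common clock. A *timing with deviation* $\rho\in(0,1)$ is a tuple $c$ of local clocks $c_i:[0,\infty)\to[0,\infty)$ with $c_i(0)=0$ and

$$(1-\rho)\big(c_i(t')-c_i(t)\big)\le t'-t\le(1+\rho)\big(c_i(t')-c_i(t)\big)\qquad\text{for all }t\le t'.$$

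We call $t$ the *field time*. The *nominal* timing is $c_i(t)=t$.

A transition of weight $w$ takes $w$ units of local time. Its field duration therefore lies in $[(1-\rho)w,(1+\rho)w]$, as in [3]. Unlike [3], we also let a robot hold at a vertex for any amount of local time, possibly forever.

**Definition III.1 (Controller).** A controller gives each robot a deterministic rule for moving, holding and broadcasting messages. Messages have arbitrary content and are delivered at once. What a robot does up to a given local time depends only on the messages it has received by then and their local times of reception. We require that each timing produce one execution, with finitely many messages in bounded time, each depending only on messages sent before it.

The rules need not be computable or have finite memory. The protocols of [3] and [5] are special cases.

A *team word* of an execution lists the vertices reached at positive field times, in order of arrival. Simultaneous arrivals may be listed in any order. Formulas and automata read vertices through their labels. As in [3], the mission has the form

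$$\phi=\varphi\wedge\mathbf G\mathbf F\pi,$$

where $\varphi$ is an LTL formula and $\pi$ is the optimizing proposition.

A controller is *correct for* $\rho$ if all its team words, under all timings with deviation $\rho$, are infinite and satisfy $\phi$. Let $\mathbb T^\pi(k)$ be the field time of the $k$th instance of $\pi$. The *cost* of the controller is

$$\sup_c\ \limsup_{k\to\infty}\big(\mathbb T^\pi(k+1)-\mathbb T^\pi(k)\big).$$

### B. Communication and Robustness in the Field

**Definition III.2 (Quiet and Prompt Controllers).** A controller is *quiet* if every execution has arbitrarily long intervals without messages. It is *prompt* if there are a Büchi automaton for $\varphi$ and an integer $k$ such that every team word has a run that visits an accepting state in every $k$ consecutive steps.

The second term is borrowed from [19]. If $\varphi$ is a safety formula, every correct controller is prompt.

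A *prefix-suffix plan* is a controller with no messages in which each robot follows a finite path and then either repeats a cycle or holds forever. All other holds have rational lengths, which are the same in each repetition of the cycle. Different robots may have different periods.

**Example III.3.** Two robots each traverse a loop of weight 1, and robot 1 satisfies $\pi$. The formula $\varphi$ forbids three consecutive arrivals of the same robot. It is not trace-closed. Yet moving without holds or messages is correct for every $\rho<1/3$, because three arrivals span at least $2(1-\rho)>1+\rho$.

Between messages, robots cannot react to a change of timing.

**Proposition III.4.** Let the timings $c$ and $c'$ agree up to time $t$, and suppose that no message is sent in $(t,t')$ under $c$. Under $c'$, as long as every clock $i$ reads less than $c_i(t')$, no message is sent after $t$, and each robot makes the same arrivals at the same local times as under $c$.

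*Proof.* The executions agree up to $t$. Under $c'$, the first message after $t$ is sent by a robot that has received nothing since $t$. Such a robot acts as it does under $c$ until its clock reads $c_i(t')$, and so it sends nothing before then. ∎

### C. Robust Problem Formulation

**Problem III.5.** Given $\mathbf T_1,\dots,\mathbf T_m$, a mission $\phi$ and a bound $J<\infty$, find a deviation $\rho>0$ and a quiet, prompt controller that is correct for $\rho$ and has cost at most $J$.

**Theorem III.6.** Problem III.5 has a solution if and only if, for some $\rho'>0$, a prefix-suffix plan is correct for $\rho'$ and has cost at most $J$.

For a safety formula $\varphi$ and a given $J$, exactly one of the following therefore holds:

- A single prefix-suffix plan achieves cost at most $J$ for all sufficiently small deviations.
- For every $\rho>0$, every correct controller of cost at most $J$ has an execution in which the time between messages is bounded.

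### D. Solution Outline

1. From long message-free intervals we extract one recurrent behavior for each robot (Sec. IV-A).
2. We find a word whose recurrence reduces correctness to a local condition (Sec. IV-B).
3. We choose holds that force this word to recur, and close the behaviors into cycles (Sec. IV-C).
4. We turn the theorem into a planning procedure (Sec. IV-D).

## IV. Problem Solution

In Secs. IV-A to IV-C we fix a solution $\mathcal C$ of Problem III.5 with deviation $\rho$.

### A. Recurrent Behaviors of a Quiet Controller

Fix an integer $D>1/\rho$ and let

$$\Delta=\Big(\frac1D,\ \frac{1+\rho}{D+1}\Big).$$

This is a nonempty open subinterval of $(0,1)$.

A *tick word* of robot $i$ is a word over $Q_i$ and a blank symbol with the following property. Successive non-blank letters $q,q'$ form a transition and are at least $Dw_i(q,q')$ positions apart. We call its positions *ticks*.

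A *placement* of bi-infinite tick words $x_1,\dots,x_m$ assigns a time to every tick, so that the spacing of consecutive ticks of each robot lies in $\Delta$. The offsets between robots are arbitrary. List the non-blank letters of a placement by time, with ties in any order. The factors of such lists, over all placements, are the *local words* of $x_1,\dots,x_m$.

**Proposition IV.1.** There are uniformly recurrent tick words $x_1,\dots,x_m$ such that:

1. every local word is a factor of a team word of $\mathcal C$;
2. in every placement, every closed interval longer than $J$ contains an instance of $\pi$.

*Proof.* Fix $n\ge1$. Call a closed interval of length $J+1/n$ without $\pi$ a *gap*. We claim that there are a timing $c^n$ and a time $t_n$ such that no timing agreeing with $c^n$ up to $t_n$ produces a gap starting at or after $t_n$.

Otherwise, we could start from any timing and repeatedly change it after the end of the last gap produced, so as to produce another. The limiting timing would have infinitely many disjoint gaps, contradicting the cost bound.

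The claim remains true if $t_n$ is increased. Put $S_n=(n+1)/\rho$. Since $\mathcal C$ is quiet, we may assume that under $c^n$ a message-free interval begins at $t_n$, during which every clock advances by more than $S_n+n$. We measure local times from the start of this interval.

For each robot, mark its arrivals in the interval. Between successive arrivals at local distance $d\ge1$, add marks that make $\lceil Dd\rceil$ equal pieces. Elsewhere use spacing $1/D$. All spacings then lie in $[1/(D+1),1/D]$.

Label each arrival with its vertex and the other marks with blanks. Let $y_i^n$ be the tick word formed by the first $n$ marks after local time $S_n$. These marks lie in $[S_n,S_n+n]$.

Pass to a subsequence along which each $y_i^n$ converges to an infinite word. Choose a uniformly recurrent word $x_i$ whose factors are factors of that limit.

Now take a placement and a closed interval $[a,b]$. The ticks of robot $i$, from the last one before $a$ to the first one after $b$, spell a factor of $x_i$. For all large $n$ in the subsequence, these $m$ factors occur in $y_1^n,\dots,y_m^n$, respectively. Say that the $i$th factor begins at local time $s_i\in[S_n,S_n+n]$, and that its first tick is placed at $a-e_i$, where $0<e_i<1$.

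We change $c^n$ after $t_n$. Clock $i$ first runs at a constant rate and reaches $s_i$ at field time $t_n+S_n-e_i$. This is allowed because

$$1-\rho\le\frac{S_n-1}{S_n+n}\le\frac{S_n-e_i}{s_i}\le1.$$

It then reaches the remaining marks of the factor with the spacings of the placement. On each piece, the ratio of field time to local time lies in $(1,1+\rho)$. Afterwards it runs at rate 1.

By Prop. III.4, the resulting execution reproduces the placement on $[a,b]$, translated to begin at $t_n+S_n$. This proves 1. If $b-a>J$, choosing $n$ with $J+1/n\le b-a$ proves 2. ∎

We fix these words $x_i$. Robot $i$ is *active* if $x_i$ has a non-blank letter. By part 2, some robot is active.

### B. A Word That Makes Correctness Local

Take the automaton and the integer $k$ that witness promptness. Add a counter that blocks any run with $k$ consecutive non-accepting states, and apply the subset construction. By König's lemma, the resulting monitor accepts exactly the words having a run as in Def. III.2. It therefore accepts all team words of $\mathcal C$, and only words that satisfy $\varphi$.

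Choose a local word $\mu$ for which $|\operatorname{dom}(\mu)|$ is minimal. Extending a word to the right cannot enlarge its domain, so we may assume that $\mu$ contains a letter of every active robot. By Prop. IV.1, there is a word $y$ such that $y\mu$ is a prefix of a team word of $\mathcal C$.

**Proposition IV.2.** If $\mu z_j\mu$ is a local word for every $j\ge1$, then $y\mu z_1\mu z_2\mu\cdots$ satisfies $\varphi$.

*Proof.* We have $\operatorname{dom}(\mu z_j\mu)\subseteq\operatorname{dom}(\mu)$, and minimality gives equality. Hence, from any state in $\operatorname{dom}(\mu)$, the monitor can read $\mu z_j$ and is then again in $\operatorname{dom}(\mu)$. Its state after $y$ lies in $\operatorname{dom}(\mu)$. By induction, its run is defined forever. ∎

**Example III.3 Revisited.** *A monitor needs an initial state and four states that record which robot arrived last, and whether once or twice. Writing arrivals as robot numbers, we can take $\mu=112$, whose domain has three states. This word occurs when robot 1 overtakes robot 2.*

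### C. Obtaining the Prefix-Suffix Plan

**Proposition IV.3.** There are a prefix-suffix plan, a rational $\rho'>0$ and an integer $T_1$ such that, under every timing with deviation $\rho'$:

1. every team word satisfies $\varphi$;
2. every closed interval longer than $J$ that starts after $T_1$ contains an instance of $\pi$.

*Proof.* We construct the plan in four steps and then verify it.

*Step 1: blocks.* Fix an occurrence of $\mu$ in a placement. Let the *block* $B_i$ be a factor of $x_i$ that runs from a tick strictly before this occurrence to a tick strictly after it.

Since $\Delta$ is open, we can perturb the times of the block ticks so that they are distinct rationals and still produce $\mu$. Translate them into an interval $[0,b]$, and let $t_i(k)$ be the time of the $k$th tick of $B_i$. Choose a rational $\varepsilon>0$ such that any two of these times differ by more than $4\varepsilon$. In particular, $\varepsilon<1/4$. We then have:

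> $(*)$ If, for a common $T$, every robot executes its block with the $k$th tick within $2\varepsilon$ of $T+t_i(k)$, then the team produces $\mu$.

Indeed, the order of the block ticks is unchanged. Every other tick of robot $i$ precedes the first tick of $B_i$ or follows its last tick, so it cannot fall inside the occurrence.

*Step 2: periods.* For a large integer $h$, put

$$p_i=(h+i)\,m!+1,\qquad P_i=\varepsilon p_i.$$

The $p_i$ are pairwise coprime. A common prime factor of $p_i$ and $p_j$ would divide $(i-j)\,m!$, and hence $m!$, which is impossible.

By uniform recurrence, there is an integer $g$ such that, for each $i$, an occurrence of $B_i$ starts among any $g$ consecutive ticks of $x_i$. Let $\tau$ be the midpoint of $\Delta$, and let $n=\lfloor P_1/\tau\rfloor$. Select an infinite sequence of occurrences of $B_i$ in $x_i$, each starting between $n$ and $n+g$ ticks after the previous one.

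Inside the selected blocks, use the spacings of Step 1. Between them, space the ticks evenly so that successive selected blocks start exactly $P_i$ apart. As $h\to\infty$, these intermediate spacings tend uniformly to $\tau$. Fix $h$ so large that the selected blocks are disjoint and all spacings lie in $\Delta$.

*Step 3: cycles.* Put

$$U=\varepsilon\prod_i p_i+b+2\varepsilon,$$

and fix an integer $R\ge D\max\{3U,J+1\}+3$. By the pigeonhole principle, two selected occurrences of $B_i$, at least $R$ ticks apart, begin the same factor of length $R$. Repeat the stretch between their starting points in both directions, keeping its spacings.

Every factor of length $R$ of the resulting periodic word is a factor of $x_i$. The periodic word is also a tick word. For an active robot, this is because $B_i$ has a non-blank letter, and the stretch followed by $B_i$ is a factor of $x_i$.

Let $W$ be the largest weight, and put $T_0=(|y|+1)W$. Position the periodic schedule of robot $i$ so that its selected blocks have local times

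$$T_0+jP_i+t_i(k),\qquad j\in\mathbb Z.$$

*Step 4: prefix.* The plan makes the arrivals of $y$ at local times $W,2W,\dots,|y|W$. It then follows the periodic schedules, beginning with the first letter of the occurrence of $\mu$ in the blocks with $j=0$. Inactive robots hold forever after $y$.

Each robot follows a path of its transition system, because $y\mu$ is a prefix of a team word and $\mu$ contains a letter of every active robot. Successive arrivals are separated by at least the weight of the transition, because all tick spacings exceed $1/D$. The robot spends the excess time holding.

*Verification.* Choose a rational $\rho'\in(0,\rho)$ such that

$$\rho'U\le\varepsilon,\qquad\rho'(T_0+b)\le\varepsilon.$$

Take it small enough that each of the finitely many tick spacings stays in $\Delta$ when multiplied by any number in $[1-\rho',1+\rho']$.

Let $c$ be a timing with deviation $\rho'$, extended by $c_i(t)=t$ for $t<0$. Consider first the bi-infinite periodic schedules under $c$.

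We claim that every field interval $[t,t+U)$ contains an occurrence of $\mu$. Write

$$T_0-c_i(t)=\varepsilon k_i+e_i,\qquad k_i\in\mathbb Z,\quad 0\le e_i<\varepsilon.$$

By the Chinese remainder theorem, some integer $\kappa\in[0,\prod_i p_i)$ satisfies $\kappa\equiv k_i\pmod{p_i}$ for all $i$. Robot $i$ then has a selected block whose ticks come $\varepsilon\kappa+e_i+t_i(k)$ units of local time after $t$.

These durations lie in $[0,U-2\varepsilon]$, so the timing changes each of them by at most $\varepsilon$. The ticks thus lie in $[t,t+U)$ and within $2\varepsilon$ of $t+\varepsilon\kappa+t_i(k)$. The claim follows from $(*)$.

Next, take a closed field interval of length at most $\max\{3U,J+1\}$. The ticks of robot $i$ in it, with one more on each side, number at most $R$. They spell a factor of $x_i$ and have spacings in $\Delta$. On this interval, the schedules therefore coincide with a placement of $x_1,\dots,x_m$.

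Finally, the arrivals of $y$ and the block ticks with $j=0$ occur within $\varepsilon$ of their planned times, so their order is as planned. A team word of the plan is thus $y$, followed by the word of the periodic schedules from that occurrence of $\mu$ onward.

By the claim, this word can be written as $y\mu z_1\mu z_2\cdots$, with each $\mu z_j\mu$ lasting at most $3U$. Each $\mu z_j\mu$ is then a local word, and Prop. IV.2 gives 1. For $T_1>T_0+b+1$, Prop. IV.1 applied to intervals with lengths in $(J,J+1]$ gives 2. ∎

### D. The Planning Procedure

A prefix-suffix plan and a rational $\rho'$ define a timed automaton with one clock per robot. A move with planned duration $d$, including the preceding hold, takes any time in $[(1-\rho')d,(1+\rho')d]$. The region construction [20] decides both properties in Prop. IV.3 when $J$ is rational. It also shows that the prefixes of the team words form a regular language.

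*Proof of Theorem III.6.* Prop. IV.3 gives the forward direction.

Conversely, a prefix-suffix plan is quiet, and we may decrease $\rho'$ to a rational number. The set of its team words is closed. To see this, take a convergent sequence of team words and a subsequence along which all move durations converge. Weak inequalities between arrival times persist in the limit. No arrival is lost, since the position of each arrival is bounded independently of the timing.

A closed language with a regular set of prefixes has a Büchi automaton whose states are all accepting. Its union with an automaton for $\varphi$ is again an automaton for $\varphi$, and it witnesses promptness. ∎

**Algorithm 1: Message-Free-Robust-Run**

*Input:* $\mathbf T_1,\dots,\mathbf T_m$, a mission $\phi$ and a rational $J$.

1. Enumerate all triples consisting of a prefix-suffix plan, a rational $\rho'\in(0,1)$ and an integer $T_1$.
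2. For each triple, check the two properties in Prop. IV.3.
3. Return the first plan and deviation that pass.

**Proposition IV.4.** Alg. 1 terminates if and only if Problem III.5 has a solution, and its output is a solution.

*Proof.* A plan that passes is correct and has cost at most $J$. It is quiet and prompt by the preceding proof. If a solution exists, some triple passes by Prop. IV.3. ∎

**Remark IV.5.** Promptness cannot be omitted. Let robots 1 and 2 each move on a complete two-vertex graph with loops and unit weights. One vertex of robot 1 is labeled $a$, one vertex of robot 2 is labeled $b$, and robot 1 always satisfies $\pi$. Take

$$\varphi=\mathbf{GF}a\wedge\mathbf{GF}b\wedge\mathbf G\neg(a\wedge\mathbf Xb).$$

For a large integer $Z$, visiting $a$ at local times $Z^{2k}$ and $b$ at local times $Z^{2k+1}$, $k\ge1$, is correct without messages. In a prefix-suffix plan that repeats both, any positive deviation eventually allows a $b$ to follow an $a$ immediately.

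By enumerating $J$ as well, Alg. 1 finds a solution of finite cost whenever one exists. This search cannot be replaced by a decision procedure.

**Proposition IV.6.** For two robots and a safety formula $\varphi$, it is undecidable whether Problem III.5 has a solution for some finite $J$.

*Proof.* Take a tile set. Robot 1 produces *rows*, which are sequences of tiles in which neighbors satisfy $E_h$. It may end a row only if the last and first tiles also satisfy $E_h$. Its vertices record the current tile, the first tile of the row, a flag marking the start of a row, and the number of moves modulo 3. Robot 2 alternates between two vertices $\mathtt{On}$ and $\mathtt{Off}$, with $\pi$ at $\mathtt{On}$. All weights are 1.

Consider an $\mathtt{On}$ and the next $\mathtt{Off}$. Let $q$ and $q'$ be the last letters of robot 1 before each of them, when these exist. We impose three first-order safety rules.

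- The residue of $q'$ minus that of $q$ is not 2 modulo 3.
- If the residues are equal, then $q$ and $q'$ have the same flag and their tiles satisfy $E_v$.
- A flagged letter occurs between each $\mathtt{Off}$ and the next $\mathtt{On}$.

Suppose that a periodic tiling exists, and take a horizontal period $n$ divisible by 3. Robot 1 lists its rows of length $n$ cyclically, without holds. Robot 2 takes time $n+1/2$ from $\mathtt{On}$ to $\mathtt{Off}$, and time $n+1$ back. For a small deviation, the first interval contains $n$ or $n+1$ arrivals of robot 1, and the second contains at least $n$. All rules hold, and the cost is finite.

Conversely, if there is a solution, Theorem III.6 gives a correct prefix-suffix plan. Robot 2 moves forever, so robot 1 has a cycle containing a flag. Extend this cycle to a bi-infinite periodic word $(u_i)$ with local times $a_i$, and put $i(t)=\max\{i:a_i<t\}$.

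Fix one move from $\mathtt{On}$ to $\mathtt{Off}$ in the cycle of robot 2. In a late repetition, accumulated drift can make this move begin at any phase $t$ of robot 1. Its duration on the clock of robot 1 can be any number in a fixed open interval. Choose such a number $L$ that is not of the form $a_j-a_i$.

As $t$ increases, $i(t+L)-i(t)$ changes only by steps of $\pm1$. Between these steps it is never 2 modulo 3. Its values therefore lie in $\{n,n+1\}$ for some multiple $n$ of 3. Just after $t$ passes $a_i$, the value has decreased and so equals $n$.

By the second rule, $u_i$ and $u_{i+n}$ have the same flag and satisfy $E_v$ for every $i$. The translates of one row by the multiples of $n$ are thus rows of equal length that match vertically. They repeat, because $u$ is periodic, and so they give a periodic tiling. The result follows from [18]. ∎

## V. Case Study: Missions with a Prescribed Deviation

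In this section we show that the smaller deviation in Theorem III.6 is necessary.

**Theorem V.1.** Let $\rho'\le\rho$ be rationals in $(0,1)$ with $\rho<2\rho'/(1+\rho'^2)$. From a tile set one can compute two robots and a safety formula $\varphi$ with the following properties.

1. A controller that synchronizes after every move is correct for $\rho$ and has finite cost.
2. If the tile set tiles the plane, a controller with no messages and no holds is correct for $\rho$. Its cost is $1+\rho$, the least possible.
3. If a quiet controller of finite cost is correct for $\rho'$, then the tile set tiles the plane, and the run of robot 1 under the nominal timing is not eventually periodic.

The choice $\rho'=\rho$ is always allowed. Thus, for each fixed rational $\rho$, the instances having a correct quiet controller of cost at most $1+\rho$ are not recursively enumerable. No complete search like Alg. 1 exists at a prescribed deviation. With a single tile that matches itself, the theorem also shows that a prefix-suffix plan may require a small $\rho$ to be roughly halved.

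### A. Words That Can Be Compared at Every Offset

This subsection presents a version of the Aanderaa–Lewis construction [11], [12]. We include the proof because we need its forbidden words to be first-order definable.

Let $p\in\{5,7\}$. For $n\ne0$, let $\nu_p(n)$ be the exponent of $p$ in $n$, and put

$$s_p(n)=\big(n/p^{\nu_p(n)}\big)\bmod p.$$

A word $(x_j)$ over $\{1,\dots,p-1\}$ is *counting with phase* $\alpha$ if $x_j\equiv\alpha+j$ whenever $\alpha+j\not\equiv0\pmod p$. The other indices are its *holes*. Three consecutive letters determine the phase, since two phases have at most two holes among them. Hence a bi-infinite word is counting if all its factors of length 4 are.

A *model* is a pair of counting words $(x_j)_{j\ge0}$ and $(y_j)_{j\ge0}$, with phases $\alpha\not\equiv\beta$ and with $x_0\ne y_0$. An index is *regular* if it is a hole of neither word. The *window* of the model lists the first $4p$ pairs $(x_j,y_j)$ with $x_j\ne y_j$. We define three finite sets of windows.

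- $\mathrm{Eq}_p$ consists of the windows of models in which index 0 is regular.
- $\mathrm{Succ}_p$ consists of those of models with phases $(0,2)$ and $(x_0,x_p,x_{2p})=(1,2,3)$.
- $\mathrm{Err}_p$ consists of those of models with phases $(1,3)$ in which the letters at the first four holes of $x$, or of $y$, do not form a counting word.

**Proposition V.2.** If the window of a model belongs to one of these sets, then that model has the defining property of the set.

*Proof.* Put $d=\beta-\alpha$. Since letters are nonzero, $y_j-x_j\equiv d$ holds exactly at regular indices. At least three of the indices $0,\dots,4$ are regular. Thus $d$ is the majority difference among the first five pairs of the window, and the window determines $d$. This settles $\mathrm{Eq}_p$.

In the other two cases, $d\equiv2$. A first pair $(1,3)$ is regular and forces phases $(1,3)$. A first pair $(1,2)$ is not regular and forces phases $(0,2)$, since a hole of $y$ would require $x_0\equiv-2$.

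It remains to show that the phases and the window determine $x_j,y_j$ for $j<4p$. We use induction on $j$. Regular indices are determined by the phases. An irregular index $j$ is followed by a regular one. So $x_j=y_j$ if and only if the next unused pair of the window has difference 2, and the phases then give the common letter. Otherwise, that pair is $(x_j,y_j)$. ∎

A *symbol* is a tuple $(r,a_5,a_7,\gamma)$ with $r\in\mathbb Z/35\mathbb Z$, digits $a_p\in\{1,\dots,p-1\}$ and a tile $\gamma$. We require $a_p\equiv r\pmod p$ whenever $p\nmid r$. A word of symbols is *admissible* if $r$ increases by one at each step.

A word of pairs of symbols has a *$p$-window* if its $p$-digits differ in the first pair and in at least $4p$ pairs altogether. The $p$-window lists the first $4p$ differing pairs of digits. Let $\gamma,\gamma'$ be the tiles in the first pair. The word is *bad* if at least one of the following holds:

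- for some $p$, its $p$-window lies in $\mathrm{Err}_p$;
- its windows lie in $\mathrm{Eq}_5$ and $\mathrm{Eq}_7$, and $\gamma\ne\gamma'$;
- its windows lie in $\mathrm{Succ}_5$ and $\mathrm{Eq}_7$, and $(\gamma',\gamma)\notin E_h$;
- its windows lie in $\mathrm{Eq}_5$ and $\mathrm{Succ}_7$, and $(\gamma',\gamma)\notin E_v$.

A pair $(u,v)$ of admissible words is *compatible* if no factor of $u$, paired with an equally long factor of $v$, is bad.

**Proposition V.3 (after [11], [12]).**

1. If $f$ is a tiling, then $(u,u)$ is compatible, where for $n\ge1$
$$u_n=\big(n\bmod35,\ s_5(n),\ s_7(n),\ f(\nu_5(n),\nu_7(n))\big).$$
2. If $(u,v)$ is a compatible pair of bi-infinite words, then the tile set tiles the plane and $u$ is not periodic.

*Proof.* Say that a digit word $a$ has *depth $k$ with offset $\xi$* if $a_n=s_p(n+\xi)$ whenever $p^k\nmid n+\xi$. We use the following observation.

> $(**)$ Let $a,b$ have depth $k+1$ with offsets $\xi,\eta$. Suppose that $n+\xi=p^k\alpha$ and $n'+\eta=p^k\beta$, where $\alpha\not\equiv\beta\pmod p$ and $a_n\ne b_{n'}$. Then the window starting at $(n,n')$ is the window of the model $x_j=a_{n+p^kj}$, $y_j=b_{n'+p^kj}$, whose phases are $(\alpha,\beta)$.

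This holds because $a_{n+i}=s_p(i)=b_{n'+i}$ whenever $p^k\nmid i$.

For part 1, suppose that a $p$-window starts at $(n,n')$, and let $k=\nu_p(n'-n)$. The digits differ, so $p^k\mid n$ and $(**)$ applies with zero offsets. Since $s_p(ph)=s_p(h)$, the letters at the holes form counting words.

By Prop. V.2, the window is not in $\mathrm{Err}_p$. If it is in $\mathrm{Eq}_p$, then $\nu_p(n)=\nu_p(n')=k$. If it is in $\mathrm{Succ}_p$, then $\nu_p(n')=k$ and $n=p^{k+1}h$, where $s_p$ takes the values $1,2,3$ at $h,h+1,h+2$. This forces $h\equiv1$, so $\nu_p(n)=k+1$. Since $f$ is a tiling, no bad word occurs.

For part 2, let $a,b$ be the $p$-digit words of $u,v$. Admissibility gives depth 1. Suppose that they have depth $k$ with offsets $\xi,\eta$.

Apply $(**)$, with $k-1$ in place of $k$, at all positions with $n+\xi\equiv p^{k-1}$ and $n'+\eta\equiv3p^{k-1}\pmod{p^k}$. None of these windows is in $\mathrm{Err}_p$. Hence every factor of length 4 of $(a_{p^kh-\xi})_{h\in\mathbb Z}$ is counting, and this word is counting with some phase $\alpha$. It follows that $a$ has depth $k+1$ with offset $\xi+p^k\alpha$. The same argument applies to $b$.

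We obtain offsets $\xi_k$ for all depths, with $\xi_{k+1}\equiv\xi_k\pmod{p^k}$. The *$p$-level* of a position $n$ of $u$ is $\nu_p(n+\xi_k)$ for any $k$ with $p^k\nmid n+\xi_k$, if there is such a $k$. Levels in $v$ are defined in the same way. By the Chinese remainder theorem, every combination of levels and digits for $p=5,7$ occurs in both words. By $(**)$:

- positions with equal $p$-levels and different $p$-digits start a window in $\mathrm{Eq}_p$;
- a position of $u$ with level $k+1$ and digit 1, and a position of $v$ with level $k$ and digit 2, start a window in $\mathrm{Succ}_p$.

Call positions of $u$ and $v$ *partners* if they have the same pair of levels and differ in both digits. By compatibility, partners carry the same tile. Any two positions of $u$ with levels $(k,l)$ have a common partner, and every such position of $v$ has a partner. All these positions therefore carry one tile $f(k,l)$. The last two conditions in the definition of a bad word show that $f$ tiles $\mathbb N^2$.

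Finally, suppose that $u$ has period $5^kd$ with $5\nmid d$. Choose a position with 5-level $k$ and digit $\alpha\not\equiv-d$. One period later the digit is $\alpha+d\not\equiv\alpha$, a contradiction. ∎

### B. From Words to Robots

Put $\lambda=(1+\rho')/(1-\rho')$. The hypothesis of Theorem V.1 says that $(1+\rho)/(1-\rho)<\lambda^2$. Choose positive integers $N<N'$ with

$$\frac{1+\rho}{1-\rho}<\frac{N'}N<\lambda^2,$$

and let $K=NN'$.

Each robot has vertices $(\sigma,j)$, where $\sigma$ is a symbol and $0\le j<K$. It can move from $(\sigma,j)$ to $(\sigma,j+1)$, and from $(\sigma,K-1)$ to $(\sigma',0)$ whenever $\sigma\sigma'$ is admissible. An arrival at $(\sigma,0)$ is a *stop* with symbol $\sigma$. The $K$ moves between successive stops form a *leg*.

From its initial vertex, robot 1 can reach any stop in one move. Robot 2 first passes through one extra vertex. All weights are 1, and $\pi$ holds exactly at the vertices of robot 1.

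The formula $\varphi$ imposes two rules.

- *Pace.* A factor with $N'+1$ letters of one robot contains at least $N$ letters of the other.
- *Comparison.* If the stops in a factor belong to robots $1,2,1,2,\dots,1,2$ in that order, the resulting word of pairs of symbols is not bad.

Both rules forbid finite factors. They are first-order, since they refer only to alternation and to boundedly many further positions. They can therefore be written as an LTL safety formula.

*Proof of Theorem V.1.* For part 1, let both robots follow the same admissible word, one move per round. A factor with $N'+1$ letters of one robot contains $N'-1\ge N$ full rounds, so the pace rule holds. Stops alternate, and each is paired with an equal symbol, so no window occurs. Rounds have bounded duration, so the cost is finite.

For part 2, let both robots follow the word of Prop. V.3 without holds. Compatibility gives the comparison rule under every timing. The pace rule holds because $N'(1-\rho)>N(1+\rho)$. The cost is $1+\rho$, and no controller does better when robot 1 is always at its slowest.

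For part 3, consider the nominal execution. Since the cost is finite, robot 1 arrives with bounded gaps. By the pace rule, so does robot 2. Let $(t,t')$ be a message-free interval, and put

$$I=\big(t+(t'-t)/\lambda,\ t'\big).$$

We show that the words of the stops made in $I$ are compatible.

Every increasing polygonal path from $(t,t)$ with slopes in $[1/\lambda,\lambda]$ describes the two clocks under a timing with deviation $\rho'$. To see this, give a segment with increments $d_1,d_2$ the field duration $(1-\rho')\max\{d_1,d_2\}$. Every point of $I\times I$ can be reached by one such segment. By Prop. III.4, arrivals keep their nominal local times along any such path that stays in $[t,t')^2$.

First, take $N$ consecutive moves of robot 1, from local time $a$ to $a'$, and $N'$ consecutive moves of robot 2, from $b$ to $b'$. All four times are arrival times in $I$. We claim that

$$b'-b\ge\lambda(a'-a).$$

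Otherwise, go to $(a,b-\epsilon)$ for a small $\epsilon>0$ and continue with slope $\lambda$. Robot 2 reaches $b'$ before robot 1 reaches $a'$. It makes $N'+1$ arrivals while robot 1 makes at most $N-1$, which violates the pace rule.

Next, take legs of robots 1 and 2 inside $I$, with local durations $d_1$ and $d_2$. The first contains $N$ consecutive moves lasting at least $d_1/N'$. The second contains $N'$ consecutive moves lasting at most $d_2/N$. The claim gives

$$d_2/d_1\ge\lambda N/N'>1/\lambda.$$

By symmetry, $d_2/d_1<\lambda$.

Now let $a_1<\dots<a_n$ and $b_1<\dots<b_n$ be any consecutive stop times in $I$ of robots 1 and 2. For small $\epsilon>0$, the path through

$$(t,t),\ (a_1,b_1-\epsilon),\ \dots,\ (a_n,b_n-\epsilon),\ (a_n+\epsilon,b_n)$$

has allowed slopes and makes these stops alternate. Correctness implies that their word of pairs is not bad. This proves compatibility.

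Since the controller is quiet, we obtain compatible pairs that are arbitrarily long and arbitrarily late. By compactness, they have a bi-infinite compatible limit $(u,v)$. If the run of robot 1 were eventually periodic, $u$ would be periodic. Prop. V.3 completes the proof. ∎

**Remark V.4.** Holds cannot be omitted from Theorem III.6. In a plan without holds, all legs have local duration $K$, so the path in the last step exists for every positive deviation. For the one-tile instance, no prefix-suffix plan without holds is therefore correct at any positive deviation, although an aperiodic plan without holds or messages is correct for $\rho$.

## VI. Conclusions

For robots that can hold, a quiet and prompt controller of finite cost can be replaced by a prefix-suffix plan with no messages and no greater cost, provided that the timing is made more accurate. For safety formulas this covers every correct finite-cost controller whose message rate vanishes, and it yields a complete planning procedure without a trace-closedness assumption. At a prescribed deviation, neither the prefix-suffix form nor a complete search is available in general.

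Our results concern existence and computability, and we make no claim that Alg. 1 is efficient. We leave open whether Problem III.5 is decidable for a given $J$. We also leave open whether a fixed fraction of the original deviation can always be kept when messages are allowed during the prefix.

## References

[1] S. L. Smith, J. Tůmová, C. Belta, and D. Rus, "Optimal path planning for surveillance with temporal-logic constraints," *Int. J. Robotics Research*, vol. 30, 2011.

[2] A. Puri, "Dynamical properties of timed automata," *Discrete Event Dynamic Systems*, vol. 10, 2000.

[3] A. Ulusoy, S. L. Smith, X. C. Ding, and C. Belta, "Robust multi-robot optimal path planning with temporal logic constraints," arXiv:1202.1307, 2012.

[4] M. Kloetzer, X. C. Ding, and C. Belta, "Multi-robot deployment from LTL specifications with reduced communication," arXiv:1108.3240, 2011.

[5] A. Ulusoy, S. L. Smith, and C. Belta, "Optimal multi-robot path planning with LTL constraints: Guaranteeing correctness through synchronization," arXiv:1207.2415, 2012.

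[6] Y. E. Sahin, P. Nilsson, and N. Ozay, "Multirobot coordination with counting temporal logics," arXiv:1810.13087, 2018.

[7] S. Akshay, B. Bollig, P. Gastin, M. Mukund, and K. Narayan Kumar, "Distributed timed automata with independently evolving clocks," in *Proc. CONCUR*, 2008.

[8] D. Lind and B. Marcus, *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press, 1995.

[9] J. Almeida and A. Costa, "Infinite-vertex free profinite semigroupoids and symbolic dynamics," *J. Pure and Applied Algebra*, vol. 213, 2009.

[10] P. Dutta and D. Culler, "Practical asynchronous neighbor discovery and rendezvous for mobile sensing applications," in *Proc. SenSys*, 2008.

[11] S. O. Aanderaa and H. R. Lewis, "Linear sampling and the ∀∃∀ case of the decision problem," *J. Symbolic Logic*, vol. 39, pp. 519–548, 1974.

[12] E. Jeandel and P. Vanier, "The undecidability of the domino problem," in *Substitution and Tiling Dynamics*, Lecture Notes in Mathematics, vol. 2273. Springer, 2020.

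[13] T. A. Henzinger and J.-F. Raskin, "Robust undecidability of timed and hybrid systems," in *Proc. HSCC*, 2000.

[14] H. Furstenberg, *Recurrence in Ergodic Theory and Combinatorial Number Theory*. Princeton University Press, 1981.

[15] B. Alpern and F. B. Schneider, "Recognizing safety and liveness," *Distributed Computing*, vol. 2, 1987.

[16] D. Gabbay, A. Pnueli, S. Shelah, and J. Stavi, "On the temporal analysis of fairness," in *Proc. POPL*, 1980.

[17] R. Berger, "The undecidability of the domino problem," *Memoirs of the AMS*, no. 66, 1966.

[18] Yu. Gurevich and I. Koryakov, "Remarks on Berger's paper on the domino problem," *Siberian Mathematical Journal*, vol. 13, 1972.

[19] O. Kupferman, N. Piterman, and M. Y. Vardi, "From liveness to promptness," *Formal Methods in System Design*, vol. 34, 2009.

[20] R. Alur and D. L. Dill, "A theory of timed automata," *Theoretical Computer Science*, vol. 126, 1994.
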